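# All-Pairs Regular Paths in Skew-Symmetric Graphs Reduce to Min-Plus Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shortest regular paths between all pairs of nodes of a skew-symmetric graph whose arc lengths are polynomially bounded integers of either sign, with no negative regular cycle. We show that this problem is subcubically equivalent, under randomized reductions, to the ordinary all-pairs shortest paths problem. An O(n^{3−ε}) algorithm for the min-plus product yields expected time Õ(n^{3−ε/15}), and unconditionally we obtain n³/2^{Ω(√log n)}. For polynomially bounded integer weights, the same bounds follow for three more problems: distances in undirected graphs with negative edges but no negative cycle, shortest odd and even paths under nonnegative weights, and minimum-weight perfect matchings after the deletion of any two vertices from a graph with a perfect matching.

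## 1. Introduction

A *skew-symmetric graph* is a digraph G = (V, E) with a fixed-point-free involution v ↦ v′ of its nodes that pairs each arc (v, w) with a *symmetric* arc (w′, v′). There are no multiple arcs, except that an arc (v, v′) comes in two copies, symmetric to each other. A simple path or cycle is *regular* (an *r-path* or *r-cycle*) if no two of its arcs are symmetric. Arcs have lengths ℓ, equal on symmetric arcs, and (G, ℓ) is *r-conservative* if no r-cycle has negative length. We write d(x, y) for the least length of an r-path from x to y, and n = |V|. Throughout, lengths are integers of absolute value n^{O(1)}, and Õ hides powers of log n.

Goldberg and Karzanov [11] showed that one shortest r-path can be found within a logarithmic factor of the classical bounds for ordinary paths. This paper asks whether the two kinds of path remain comparable when all n² distances are wanted.

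For ordinary digraphs, the all-pairs problem (APSP) is equivalent to the *min-plus product* (A ⋆ B)_{ij} = min_k (A_{ik} + B_{kj}). That equivalence uses two facts: paths can be concatenated, and subpaths of shortest paths are shortest. Both fail for r-paths. Nevertheless, we prove the following.

**Theorem 1.1.** *Let b = ⌈n^{1/5}⌉ and 1 ≤ L ≤ b. Suppose that min-plus products of b × b matrices with polynomially bounded integer entries can be computed in time O(b³/L). Then a Las Vegas algorithm decides whether (G, ℓ) is r-conservative and, if so, computes all distances d(x, y), in expected time Õ(n³/L^{1/3}). Afterwards a shortest r-path for any given pair can be produced in time Õ(n).*

With the product algorithm of Williams [23], in the deterministic form of [1], this gives time n³/2^{Ω(√log n)}. Any O(n^{3−ε}) product algorithm gives Õ(n^{3−ε/15}). Conversely, APSP is a special case of our problem. So the problem belongs to the subcubic equivalence class of Vassilevska Williams and Williams [21]. Section 5 places three problems on undirected graphs in this class as well.

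Matching methods solve all these problems in Õ(n³) time; see [6, 11]. For weights bounded by W, algebraic methods take Õ(Wn^ω) time, where ω is the matrix multiplication exponent, to find single-source distances [8] and the diameter [3] of an undirected graph without negative cycles. This helps only for small W. The recent algorithms for maximum matching [15, 18] concern unweighted graphs. We know of no earlier o(n³) bound for any of our all-pairs problems with general polynomially bounded lengths.

The proof has two main ingredients. First, the shortest r-paths from a few random sources contain the edges of almost all long shortest r-paths (Theorem 4.1). This replaces the familiar hitting-set argument [20], which needs optimality of subpaths. Second, distances from one source that are wrong at k unknown nodes can be repaired in Õ(n(k + 1)) time, given certain spanning forests (Theorem 3.4). These forests are computed for all sources together by min-plus products.

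We use several known ideas. Blossoms are described as components of threshold graphs, following Cygan, Gabow and Sankowski [3]; the thresholded quantity is the tenacity of Micali and Vazirani [16]. The sampling and reweighting of edges follow Clarkson [2] and Karger, Klein and Tarjan [13]. The fact that valuations of 2 × 2 determinants define a tree is classical [4]. A related tree structure for disjoint paths in ordinary digraphs appears in [19].

## 2. Rows and Their Certificates

**2.1. Notation.** An *edge* pq is a pair of symmetric arcs (p, q′), (q, p′). Its *ends* are p and q. The edges form an undirected graph (V, 𝓔), possibly with loops but without parallel edges.

For C ⊆ 𝓔, let d_C be the regular distance using only edges of C. For a: V → ℤ, the *row* of (C, a) is the function

π(v) = min_x ( a(x) + d_C(x, v) ).

A *support* of this row is a subset of C of size O(n) that has the same row. The row of (𝓔, 0) is denoted by φ.

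Section 3.2 shows how to test r-conservativeness, so assume that it holds. Replace each ℓ(e) by 2(n⁷ℓ(e) + r(e)), with r(e) independent and uniform in {1, …, n⁶}. The old distances are recovered by rounding. The new lengths are even and have the following properties.

- **(P1)** Every r-cycle has positive length. Hence so does every nonempty closed walk that repeats no edge.
- **(P2)** For each x and y, all shortest r-paths from x to y have the same edge set. For each y, so do all shortest r-paths ending at y.

Property (P1) always holds. Property (P2) holds with probability 1 − O(n⁻²), by the isolation lemma [17]. We use (P2) only to bound the running time.

Let W bound the new lengths in absolute value, and put Λ = 2nW + 1. For a source s, define a_s(s) = 0 and a_s(x) = Λ for x ≠ s. The row of (𝓔, a_s) is min(d(s, ·), Λ + φ), and it determines d(s, ·).

**2.2. The Matching Graph.** The undirected graph H(C, a) has two copies v¹, v² of each node v and a root ρ. It also has two *auxiliary* vertices e_p, e_q for each e = pq in C (two vertices even if p = q). Its edges, with weights w, are:

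- the edges vⁱv′ⁱ and e_p e_q, of weight 0, which form a matching M;
- the *side edges* pⁱe_p and qⁱe_q, of weight ℓ(e)/2;
- the edges ρx′ⁱ, of weight a(x).

Here i = 1, 2. An alternating segment pⁱ, e_p, e_q, qʲ, q′ʲ represents the arc (p, q′). Thus alternating paths and cycles represent walks that repeat no edge. Every r-path is represented, since it meets each pair {v, v′} at most twice.

For every vertex u, some matching misses exactly u; that is, the graph is factor-critical. Let μ(u) be the least weight of such a matching. By (P1), M is the unique optimum for u = ρ, and μ(vⁱ) = π(v).

We recall the weighted matching algorithm [5]. A *structure* for a matching consists of a laminar family of blossoms, numbers y(u), and numbers z(B) ≥ 0. The children of each blossom are joined in an odd cycle, and the matching covers all but one vertex of each blossom by cycle edges inside it. Moreover,

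y(u) + y(v) − Σ_{B ∋ u,v} z(B) ≤ w(uv)

for every edge, with equality on matched edges and cycle edges. A structure is *complete* if the whole vertex set is a blossom. We use two published results, for graphs with m edges.

- **(M1)** In a factor-critical graph, one search turns a structure whose matching misses one vertex into a complete structure. This takes Õ(m) time [10].
- **(M2)** A minimum-weight perfect matching and a structure for it can be found in Õ(m^{3/2}) time [9, Section 10].

In a complete structure, for each blossom B and each u ∈ B, the cycle edges contain a matching N(B, u) of B − u that misses one vertex in each sub-blossom. The inequalities above show that this matching is optimal when B is the whole vertex set. Hence μ(u) = κ − y(u) for a constant κ. Define

T(uv) = μ(u) + w(uv) + μ(v),  λ(B) = 2κ − Σ_{B′ ⊇ B} z(B′).

The *level* λ is monotone under inclusion. The value T(uv) is at least the level of the smallest blossom containing u and v, with equality on cycle edges.

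Let H_θ be the spanning subgraph of edges with T ≤ θ. Its nontrivial components are therefore the maximal blossoms of level at most θ. This gives two properties.

- **(B1)** In each component of H_θ, the edges of M lying in H_θ cover all vertices but one.
- **(B2)** No vertex has degree one in H_θ. For each component K and each u ∈ K, some perfect matching of K − u has the same T-weight as the part of M inside K.

**Lemma 2.1.** *A complete structure of H(C, a) yields the row and a support in linear time.*

*Proof.* The row is read from y. Call a child of a blossom *large* if it contains a non-auxiliary vertex. The auxiliary vertices induce a matching. Hence every other child is a single vertex, and a cycle with j large children has at most 3j edges.

Over the cycles with j ≥ 2, the sum of j − 1 is O(n). So these cycles have O(n) edges in total. Let Y consist of the edges e ∈ C with an auxiliary vertex incident to one of them.

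A cycle with j = 1 is a triangle formed by a large child B and two vertices e_p, e_q. If e ∉ Y, the only cycle edges at e_p and e_q belong to one such triangle. An optimal matching N(·, v¹) cannot match both vertices into B, so it contains e_p e_q. Thus all these matchings use side edges only for edges of Y, and Y is a support. ∎

**2.3. Closed Edges.** For any function π: V → ℤ, put

t(pq) = π(p) + ℓ(pq) + π(q).

A non-loop edge pq is *closed* for (C, π) if p and q are 2-edge-connected in the graph of edges c ∈ C with t(c) ≤ t(pq). Otherwise it is *open*. We show that closed edges cannot improve a row.

**Lemma 2.2.** *Let π be the row of (C, a). Suppose that all edges of a cycle in the undirected graph (V, C) have t ≤ θ. Then, for each edge c of the cycle, all edges at the auxiliary vertices of c lie in H_θ.*

*Proof.* For c = xy, write T_c = T(c_x c_y) and T_{c,x} = T(x¹c_x) = T(x²c_x). Then

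t(c) = T_{c,x} + T_{c,y} − T_c.

Also T_{c,x} ≤ T_c, since otherwise c_x would have degree one at threshold T_c.

Let η be the largest T_c on the cycle, and suppose η > θ. Call c *top* if T_c = η. Call an auxiliary vertex c_x of a top edge *low* if T_{c,x} < η, and *high* if T_{c,x} = η. Each top edge has a low vertex, because t(c) < η.

Deleting the j top edges leaves j segments of the cycle, each with two auxiliary vertices of top edges attached. A low vertex lies in one component of H_{η−1} with all copies of the nodes of its segment, and M does not cover it in H_{η−1}. By (B1), each segment has at most one low vertex. Counting shows that each segment has exactly one low and one high vertex. The segments therefore lie in distinct components K₁, …, K_j, and the high vertices are isolated in H_{η−1}.

Remove from M the j edges c_x c_y with c top. Match each high vertex c_y to y¹, and use (B2) to rematch the rest of the component containing y¹. The result is another matching that misses ρ and has the same T-weight as M. It therefore has the same weight, contrary to the uniqueness of M. ∎

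**Theorem 2.3.** *Let π be the row of (C, a), and let D ⊇ C. If every edge of D − C is closed for (C, π), then π is also the row of (D, a). Moreover, a complete structure of H(C, a) extends to one of H(D, a) in time Õ(n + |D|).*

*Proof.* Let e = pq ∈ D − C and θ = t(e). Some path joins p and q, each of whose edges lies on a cycle of C with t ≤ θ. By Lemma 2.2, the four copies of p and q lie in one component of H_θ.

Extend μ by μ(e_p) = π(q) + ℓ(e)/2 and μ(e_q) = π(p) + ℓ(e)/2. All five new edges then have T = θ.

Process the edges of D − C in order of t. For e as above, let B be the current maximal blossom of level at most θ that contains p¹. Create a blossom of level θ with cycle B, e_p, e_q, and put it in the place of B in the blossom tree.

The levels remain monotone. Every edge still has T at least the level of its smallest blossom, with equality on cycle edges and matched edges. Take κ large, y = κ − μ, and z equal to the differences of consecutive levels (with z = 2κ − λ at the top). This is a complete structure of H(D, a). Since μ is unchanged on the old vertices, the row is unchanged. Sorting and set union give the time bound. ∎

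**2.4. Sampling.** Call π: V → ℤ *admissible* if its values are at most 2Λ in absolute value. All rows for a = 0 or a = a_s are admissible.

**Lemma 2.4.** *There is a number N = O(n log n) with the following property. Let R contain each edge e independently with probability p_e. With probability at least 1 − e⁻ⁿ, for every admissible π and every C ⊇ R, the sum of p_e over the edges open for (C, π) is at most N.*

*Proof.* Fix π and scan the non-loop edges in order of t. Call an edge a *candidate* if its ends are not 2-edge-connected by the earlier candidates that belong to R. Every open edge is a candidate.

A sampled candidate reduces either the number of components or the number of 2-edge-connected classes. Hence at most 2n candidates are sampled.

Let P be the sum of p_e over the candidates scanned so far, and let j be the number of them sampled. Since 1 − p/2 ≤ e^{−p/2}, the quantity e^{P/2}2^{−j} is a supermartingale. So the final P exceeds N with probability at most 4ⁿe^{−N/2}. A union bound over the e^{O(n log n)} admissible functions completes the proof. ∎

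Any k edges can be tested for openness in time Õ(n + |C| + k), by sorting and maintaining 2-edge-connectivity under insertions [22].

## 3. The Single-Source Problem

**3.1. Spanning Forests.** Number the non-loop edges in binary. For each bit position and each bit value, the edges having that bit form a *class*. There are O(log n) classes.

For functions f and g on V, form a bipartite graph on a left and a right copy of V. Each edge pq has two copies in it: one from left p to right q, of weight f(p) + ℓ(pq) + g(q), and one with p and q interchanged. Take a minimum spanning forest for each class. Let Φ(f, g) be the set of edges that have a copy in one of these forests. Its size is O(n log n).

**Lemma 3.1.** *Let α and β be constants, and let π ≤ f − α and π ≤ g − β pointwise. Suppose that pq ∉ Φ(f, g) is not a loop, π(p) = f(p) − α, and π(q) = g(q) − β. Then pq is closed for (Φ(f, g), π).*

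*Proof.* In each class containing pq, the forest joins left p to right q by copies of weight at most t(pq) + α + β. This path projects to a walk from p to q whose edges have t ≤ t(pq). For any other edge c, some class contains pq but not c. So no single edge separates p from q at this threshold. ∎

**3.2. Negative Lengths.** The row φ plays the role of a potential function. It is zero for nonnegative lengths. In general we cannot afford to compute it by (M2), because H(𝓔, 0) may have order n² vertices.

We use Gabow's algorithm [7] for a minimum-weight subgraph with prescribed degrees in a multigraph. If the prescribed degrees sum to O(n) and there are O(n²) edges, it takes Õ(n^{5/2}) time.

Add two edges vv′ of weight zero to (V, 𝓔) for each symmetric pair, and prescribe degree two at every node. (Loops can be replaced by paths through two vertices of prescribed degree one.) In a solution, the edges of 𝓔 have equal degrees at v and v′, so they decompose into closed walks that repeat no edge. Every r-cycle gives a solution. Thus one call, on the original lengths, tests r-conservativeness.

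Now add two vertices of prescribed degree one. Join the first to all nodes at weight zero. Join the second to each v in a given set Q, at weight −π(v). One call then finds an r-path P, ending at some v ∈ Q, that minimizes ℓ(P) − π(v). We call this a *query*.

**Theorem 3.2.** *The row φ and a support can be computed by an algorithm that never errs and, with probability 1 − O(1/n), runs in time Õ(n^{41/14}).*

*Proof.* Let c₀n bound the size of a support. Put k = ⌈n^{3/7}⌉ and h = ⌈4c₀n/k⌉.

We maintain a set C, initially the loops, and the row π of (C, 0). Let X = {v : π(v) > φ(v)}. A query tells whether Q meets X. We stop when X is empty. Otherwise we perform a phase of two parts.

*First part.* Draw k independent uniform elements of X, each by binary search on a random ordering of V. For each one, add to C the edges of a shortest r-path ending there.

By (P2), the shortest paths ending at elements of X all lie in one support of φ. An edge used by a fraction γ of these paths is still missing with probability at most (1 − γ)^k, and γ(1 − γ)^k ≤ 1/k. So the expected number of missing edges, averaged over X, is at most c₀n/k. In expectation, at most a quarter of the paths miss more than h edges.

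*Second part.* Give every edge a multiplier ω(e) = 1, and let Ω denote the current sum of the multipliers. Perform J = ⌈11h ln n⌉ rounds of the following steps.

1. Sample R with p_e = min(1, 2Nhω(e)/Ω).
2. Compute the row of (C ∪ R, 0) and a support, using (M2), (M1) and Lemma 2.1.
3. Double ω on the open edges outside C ∪ R, and add the support to C.

By Lemma 2.4, except with probability e⁻ⁿ, a round multiplies Ω by at most 1 + 1/(2h).

Consider v whose shortest path misses at most h edges after the first part. Suppose that its value is too large in every round. Apply Theorem 2.3 to C ∪ R and the edges of this path. In every round one of the missing edges is open, and its multiplier is doubled. Hence 2^{J/h} ≤ n²e^{J/(2h)}, which is false. So v receives its correct value in some round, and that round's support removes v from X.

Thus the expected size of X falls by a constant factor per phase, and O(log n) phases suffice with the stated probability. The sets C ∪ R have size Õ(nh). A phase costs

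Õ( kn^{5/2} + h(nh)^{3/2} + hn² ) = Õ(n^{41/14}).

One more application of step 2 gives a support for the final C. ∎

From now on, Z denotes the union of this support, the loops, and Φ(φ, φ). Its size is Õ(n). We compute a complete structure of H(Z, 0) once.

**Lemma 3.3.** *For any C ⊇ Z and any source s, the row of (C, a_s) and a support can be computed in time Õ(n + |C|).*

*Proof.* By Lemma 3.1, every edge outside Z is closed for (Z, φ). Theorem 2.3 therefore gives a complete structure of H(C, 0).

Rename its root ρ₀. Match ρ₀ to a new vertex ρ₁ by an edge of weight zero, choosing y(ρ₁) to make this edge tight. Add a new root ρ with the edges prescribed by a_s, and join it to ρ₀ and ρ₁ by edges of sufficiently large weight. Choose y(ρ) small enough for feasibility.

The graph is factor-critical, so (M1) applies. An optimal matching missing vⁱ contains ρ₀ρ₁, and the rest of it is optimal in H(C, a_s). The proof of Lemma 2.1 is unaffected by the two extra vertices. ∎

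**3.3. Correcting a Row.** The next theorem lets us tolerate errors without knowing where they are.

**Theorem 3.4.** *Let f be the row of (C, a_s) for some C ⊇ Z, and let f\* be the row of (𝓔, a_s). Suppose that they differ at k nodes. Given f, a support, and the forests defining Φ(f, f) and Φ(f, φ), we can compute f\* and a support in time Õ(n(k + 1)).*

*Proof.* We maintain a function f ≥ f\*, its forests, and a set Y of O(n) edges whose row is at most f. Initially Y is the given support. An iteration forms

D = Z ∪ Y ∪ Φ(f, f) ∪ Φ(f, φ),

computes the row g of (D, a_s), and replaces Y by a support of g. Then f\* ≤ g ≤ f.

If g = f, every edge outside D is closed for (D, g) by Lemma 3.1. Theorem 2.3 gives f = f\*, and we stop.

Otherwise, among the nodes with g(v) < f(v), choose one minimizing τ = g(v) − φ(v). We claim that g(v) = f\*(v).

Put a = min(0, a_s − τ). The row of (D, a) is

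π = min(φ, g − τ) = min(φ, f − τ).

The second equality holds because g − τ ≥ φ wherever g and f differ. So at every node, π equals φ or f − τ, and it is at most both.

Take an edge outside D. According to the values of π at its ends, apply Lemma 3.1 with Φ(φ, φ), Φ(f, f) or Φ(f, φ). In each case the edge is closed for (D, π). By Theorem 2.3, π is also the row of (𝓔, a); that is,

π = min(φ, f\* − τ).

Since π(v) = φ(v), we obtain f\*(v) ≥ φ(v) + τ = g(v). This proves the claim.

Set f(v) = g(v). This lowers the weights of only the O(n) edge copies at v. Each new forest can therefore be found among those copies and the old forest. By Lemma 3.3 the whole iteration takes Õ(n) time, and it corrects one of the k nodes. ∎

## 4. The All-Pairs Problem

**4.1. Long Paths.** Fix h ≥ 4. Select each symmetric pair {v, v′} as a *hub* with probability min(1, 16 ln n / h). Independently, *mark* each symmetric pair with probability h^{−1/2}. Let S be the set of nodes in hubs or in marked pairs.

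**Theorem 4.1.** *Assume (P1) and (P2). Let D contain the edges of the shortest r-paths from every node of S to every node reachable from it. Then the expected number of pairs (x, z) whose shortest r-path has more than h arcs and uses an edge outside D is O(n² log² n / √h).*

*Proof.* Let H be H(𝓔, 0) without its root. Let A be a skew-symmetric adjacency matrix of H, with entries ±1 on M and a separate indeterminate on each side edge.

Order integer vectors indexed by side edges first by total weight and then lexicographically. For a polynomial, let val be the least exponent vector of its monomials, with val 0 = ∞. This extends to a valuation on rational functions.

Distinct matchings give distinct monomials of a Pfaffian, and val Pf A = 0 by (P1). Put B = A⁻¹. For every even set I of vertices, the standard complementary Pfaffian identity (see [14]) gives

Pf B[I] = ± Pf A[V(H) − I] / Pf A.  (1)

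In particular, val B_{ab} is the side-edge vector of the least perfect matching of H − a − b.

Represent a pair x ≠ z by a = x′¹ and b = z². Its least matching is obtained from M by exchanging along an alternating path, which represents the shortest r-path from x to z. Say that the pair *uses* an edge of M if this alternating path contains that edge.

*A tree for each hub edge.* Fix a hub {v, v′} and one of its two matched edges r₁r₂. For each copy a of a node outside the hub, put

u_a = (B_{r₁a}, B_{r₂a}).

Discard the copies with u_a = 0. For the others, let m(a) be the smaller valuation of the two coordinates. This vector represents a shortest r-path from v or v′, so it vanishes on the side edges of every e ∉ D. Define

U(a, b) = val det(u_a, u_b) − m(a) − m(b).

The identity det(u_a, u_b)u_c + det(u_b, u_c)u_a + det(u_c, u_a)u_b = 0 gives

U(a, b) ≥ min(U(a, c), U(c, b)).

So the relations U ≥ γ are nested equivalence relations. Hence there is a rooted tree, whose leaves are the remaining copies, in which U(a, b) depends only on the lowest common ancestor of a and b.

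Suppose that a pair with both ends outside the hub is represented by (a, b) and uses r₁r₂. By (1),

det(u_a, u_b) = B_{r₁r₂}B_{ab} ± Pf A[V(H) − {r₁, r₂, a, b}] / Pf A.

We have val B_{r₁r₂} = 0. The Pfaffian in the last numerator enumerates the perfect matchings of H − a − b that contain r₁r₂, and the least matching is not among them. Therefore

val B_{ab} = m(a) + m(b) + U(a, b).  (2)

For a tree node y, let 𝓟_y be the set of these pairs whose lowest common ancestor is y. By (2), all paths in 𝓟_y have exactly the same edges outside D. If an end of one of them lies in a marked pair, then that path or its symmetric path starts in S. In this case *all* paths in 𝓟_y lie in D.

*Counting.* Let l(y) be the number of leaves below y outside its largest child. Each leaf is counted at most log₂(2n) times, so Σ_y l(y) = O(n log n).

Let ν be the number of leaves occurring in pairs of 𝓟_y. Each pair has a leaf outside the largest child, so |𝓟_y| ≤ l(y)ν. The ν leaves belong to at least ν/4 symmetric pairs, and 𝓟_y does not depend on the marks. The expected number of paths in 𝓟_y not contained in D is thus at most

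l(y) · ν · exp(−ν/(4√h)) ≤ 4 l(y) √h.

The expected number of hub edges is O(n log n / h). Summing over their trees gives the stated bound for the pairs that use a hub edge away from their ends.

Finally, a path with more than h arcs meets at least h/2 − 1 ≥ h/4 symmetric pairs other than those of its ends. The probability that none is a hub is at most n⁻⁴. ∎

**4.2. Forests from Min-Plus Products.** Divide V into ⌈n/b⌉ groups of at most b nodes. A *block* is the part of the bipartite graph of Section 3.1 between one left group and one right group.

**Lemma 4.2.** *Given functions f_s and g_s with polynomially bounded integer values for each of n sources, we can compute minimum spanning forests for all sources, classes and blocks in time Õ(n³/L). The forests defining all the sets Φ(f_s, g_s) can be computed within the same bound.*

*Proof.* Scale the weights and append the number of each edge copy as low-order digits. Then weights are distinct, and a minimum identifies its edge.

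Fix a block, a class and b sources, and run Borůvka's algorithm for these sources together. In a round, each source needs the lightest edge from each vertex to another component. Number the components separately for each source.

For a bit position i and a bit value β, put X_{sq} = g_s(q) if the component of the right vertex q has bit i equal to β. Otherwise put X_{sq} = ∞, represented by a large integer. Take the min-plus product of X with the length matrix of this block and class.

Distinct components differ in some bit. So these O(log n) products give the required edge for every left vertex. The right vertices are treated in the same way.

There are O(log n) rounds and Õ((n/b)³) choices of block, class and sources. This gives the first bound. Each global forest lies in the union of its block forests, which has O(n²/b) edges. Since L ≤ b, the second bound follows. ∎

**4.3. Algorithm Description.** Put h = 4⌈L^{2/3}⌉.

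1. Test r-conservativeness. Perturb the lengths, and compute φ and Z.
2. Choose S as in Section 4.1. For each s ∈ S, compute a support of the row of (𝓔, a_s). Let D be the union of these supports.
3. Sample a set R of edges, each with probability n^{−1/4}. Put C_s = Z ∪ R for every source s. Repeat the following h times, for all sources together.
   - Compute the row f_s of (C_s, a_s), and the block forests for (f_s, f_s).
   - Whenever a forest of a block contains a copy of an edge open for (C_s, f_s), add all edges of that block to C_s.
4. For each s, compute the row f_s of (C_s ∪ D, a_s) and a support. Compute all the sets Φ(f_s, f_s) and Φ(f_s, φ), and correct each row by Theorem 3.4.

**4.4. Correctness and Running Time.** Step 3 handles the paths that Theorem 4.1 does not cover.

**Lemma 4.3.** *If a shortest r-path from s to v has at most h arcs, then the row of (C_s, a_s) is correct at v after step 3.*

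*Proof.* We first show that every open edge pq belongs to C_s after the round. Otherwise the forests of its block contain only closed edges. They join p to q by a walk of closed edges with t ≤ t(pq). Since 2-edge-connectivity is transitive, pq is then closed, a contradiction.

Let P be the given path. While f_s(v) > ℓ(P), Theorem 2.3 shows that some edge of P outside C_s is open. Each such round therefore adds an edge of P, and h rounds suffice. ∎

*Proof of Theorem 1.1.* Step 4 returns the exact rows whatever the random choices were. It remains to bound the time.

Step 1 takes Õ(n^{41/14}) time. In step 2 the expected size of S is Õ(n/√h). By Lemma 3.3, the expected time is Õ(n³/√h), and the expected size of D is Õ(n²/√h).

In step 3, Lemma 2.4 bounds the number of open edges by Õ(n^{5/4}), simultaneously for all sources and rounds. A round thus adds Õ(n^{5/4}b²) edges to C_s. Since h = O(n^{2/15}), the row computations take

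Õ( nh (n^{7/4} + hn^{5/4}b²) ) = Õ(n^{35/12}).

The forests and their openness tests take a further Õ(hn³/L).

At the start of the corrections in step 4, the value at every unreachable node is already Λ + φ, because Z ⊆ C_s. By Lemma 4.3 and Theorem 4.1, the expected total number of wrong values is Õ(n²/√h). By Lemma 4.2 and Theorem 3.4, the forests and corrections take expected time Õ(n³/L + n³/√h). Computing the rows of step 4 fits within the bounds already given.

The total is

Õ( n^{41/14} + n^{35/12} + n³/√h + hn³/L ) = Õ(n³/L^{1/3}),

because L^{1/3} = O(n^{1/15}). By Markov's inequality and the failure bounds above, a run finishes within this bound with probability at least 1/2. Restarting longer runs gives the expected time.

We store a support Y_s for each source. Applying Lemma 3.3 to Z ∪ Y_s and expanding the blossoms produces any requested path in Õ(n) time. ∎

## 5. Relationship to Matching Theory

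**Theorem 5.1.** *Let K be an undirected graph with n vertices and polynomially bounded integer weights w. Each of the following can be computed, for all pairs of distinct vertices u and v, within the bound of Theorem 1.1:*

1. *the minimum weight of a perfect matching of K − u − v, provided that K has a perfect matching;*
2. *the length of a shortest simple u–v path, provided that K has no negative cycle;*
3. *the lengths of shortest simple u–v paths with an odd and with an even number of edges, provided that w ≥ 0.*

*Proof.* (1) Find a minimum-weight perfect matching M by (M2). As in [11, Section 5], take two nodes u, u′ for each vertex u. For uv ∉ M, add arcs (u, v′) and (v, u′) of length w(uv). For uv ∈ M, add arcs (u′, v) and (v′, u) of length −w(uv).

The r-cycles represent alternating cycles, so this graph is r-conservative. The r-paths from u′ to v represent the alternating u–v paths that begin and end in M. The required minimum is w(M) + d(u′, v).

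(2) We use a standard construction; compare [8]. Replace each vertex v by two copies v₁, v₂, joined at weight zero. For a nonnegative edge uv, join all copies of u to all copies of v, at weight w(uv). For a negative edge uv, add two vertices joined at weight zero. Join the first to both copies of u at weight w(uv), and the second to both copies of v at weight zero.

The negative edges form a forest, so the new graph has O(n) vertices. It has a perfect matching. After u₁ and v₁ are deleted, its perfect matchings represent a simple u–v path together with disjoint cycles and doubled nonnegative edges. The minimum weight is therefore the distance, and (1) applies.

(3) Following Edmonds (see [12]), take two copies K₁, K₂ of K and join corresponding vertices at weight zero. Deleting u₂ and v₂ leaves a graph whose minimum perfect matching represents a shortest odd u–v path. Deleting u₂ and v₁ gives a shortest even path. Again (1) applies. ∎

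**Corollary 5.2.** *For polynomially bounded integer weights and randomized algorithms, the following problems either all have algorithms running in time O(n^{3−ε}) for some ε > 0, or none has: APSP, all-pairs shortest r-paths in r-conservative graphs, and the three problems of Theorem 5.1.*

*Proof.* A min-plus product is read from the distances in a three-layer undirected graph, after a large constant is added to all weights. This is an instance of APSP and of problems (2) and (3). The last two reduce to (1), which reduces to the r-path problem. By Theorem 1.1, the r-path problem reduces to min-plus products. So does APSP, by repeated squaring. A Monte Carlo subroutine is first repeated to make its error probability polynomially small. ∎

## 6. Concluding Remarks

Our reduction preserves subcubic time but not the exponent: a saving of ε becomes ε/15. For ordinary paths, a logarithmic number of n × n products suffices. We do not know whether a polylogarithmic number suffices for regular paths.

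The reduction is randomized. It also uses integrality, in the union bound of Lemma 2.4 and in the scaling algorithms behind Theorem 3.2. We leave open both a deterministic reduction and one for arbitrary real lengths.
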